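# Finite-sample false discovery rate control for the fully Bayesian thresholding rule with Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model with known variance, we study the fully Bayesian rule that reports a signal when the posterior mean of the shrinkage factor exceeds a cut-off $\alpha$. We assume that the log local scale has a log-concave density, that the local scale has tail index at most $\nu<2$, and that the hyperprior has enough mass near zero. For every $n$ and every mean vector with $p<n$ nonzero entries, we prove that the false discovery rate (FDR) is at most
$$\frac{C\nu}{\alpha^2(2-\nu)^3\log\{en/(p+1)\}},$$
where $C$ is an explicit, but large, absolute constant. Neither sparsity nor signal strength is assumed. The result covers the horseshoe with its half-Cauchy hyperprior. Taking $\nu$ small gives a Bayesian rule that controls the FDR at any prescribed level in finite samples. For fixed priors with exact power behaviour, the order $\nu/\log(n/p)$ cannot be improved by any choice of $\alpha$. In particular, at every fixed cut-off, the worst-case FDR of the horseshoe exceeds $0.32$ for large $n$. For the same priors, the rule attains the sharp minimax testing risk over sparse classes without knowing the sparsity.

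## 1 Introduction

A standard argument for hierarchical priors is that learning a common hyperparameter corrects for multiplicity automatically (Scott and Berger, 2006). The frequentist benchmark is the procedure of Benjamini and Hochberg (1995). Under independence, its FDR is controlled for every number of tests and every configuration of the means. We prove a guarantee with the same range of validity for continuous shrinkage priors.

We observe
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors, and test the hypotheses $H_{0,i}:\theta_i=0$. The prior is the global-local Gaussian scale mixture
$$\theta_i\mid\sigma_i\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i=\tau\lambda_i,\qquad \lambda_i\overset{iid}{\sim}\pi,\qquad \tau\sim h .$$
With $\kappa_i=\sigma_i^2/(1+\sigma_i^2)$, the posterior mean is $\hat\theta_i=\mathbb E(\kappa_i\mid X)X_i$. Carvalho et al. (2010) proposed to read $\mathbb E(\kappa_i\mid X)$ as an inclusion probability. This gives the thresholding rule
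$$\xi_i=\mathbf 1\{\mathbb E(\kappa_i\mid X)>\alpha\},\qquad \alpha\in(0,1).\tag{1}$$
Let $S_0$ be the support of $\theta$ and $p=|S_0|$. The false discovery and false nondiscovery rates are
$$FDR_n(\theta)=\mathbb E_\theta\frac{\sum_{i\notin S_0}\xi_i}{1\vee\sum_i\xi_i},\qquad FNR_n(\theta)=\mathbb E_\theta\frac{\sum_{i\in S_0}(1-\xi_i)}{1\vee p}.$$

The existing theory for such rules is asymptotic and assumes sparsity. Datta and Ghosh (2013) and Ghosh and Chakrabarti (2017) studied their Bayes risk. Salomond (2017) gave general conditions on the mixing density under which $FDR_n+FNR_n$ is bounded for well separated signals. There $p$ is known or replaced by a plug-in estimate, and the fully Bayesian rule is left open. Abraham et al. (2024) found the exact minimax risk. Paul et al. (2025) showed that horseshoe-type priors attain it under conditions on the sparsity, with a hyperprior whose support depends on $n$. Banerjee et al. (2026) introduced other posterior rules for the empirical Bayes horseshoe and proved asymptotic FDR control over classes of sparse signals.

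The closest result that allows arbitrary signal strengths is due to Castillo and Roquain (2020). For an empirical Bayes spike and slab rule, they bound the FDR by a multiple of $\log\log n/\log n$ when $n$ is large and $p\le n^c$ with $c<1$. Bai and Ghosh (2019) conjectured that thresholding rules based on scale mixtures can be constructed so as to control the frequentist FDR. Liang et al. (2025) pursue this goal by combining the horseshoe with frequentist procedures.

We bound the FDR of the unmodified rule (1) for all $n$ and all $\theta\in\mathbb R^n$, under three shape conditions on the prior. This gives a finite-sample answer to the question of Bai and Ghosh for global-local priors. We know of no earlier bound with this range of validity for a fully Bayesian shrinkage rule. The bound is proportional to the tail index of the prior. A lower bound shows that raising the cut-off $\alpha$ cannot replace a heavier tail.

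The usual finite-sample proofs rely on a deterministic link between the threshold and the number of rejections. No such link is available here, because observations just below the threshold increase $\tau$ without being rejected. We use instead an inequality, valid for every data set, that comes from rescaling $\tau$. Together with the integration by parts of Stein (1981), it balances the contribution of the null coordinates against that of the signals.

Section 2 states the conditions. Section 3 gives the upper and lower bounds on false discoveries, and Section 4 treats power. The proofs are in Section 5 and the appendices.

**Notations.** We write $\phi_w$ for the $\mathcal N(0,w)$ density, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function. We set $Q(t)=2\Phi(-t)$ and $n_0=n-p$. Given $\tau$, the marginal density of $X_i$ is $f_\tau$, and $m_\tau(x)=\mathbb E(\kappa_i\mid X_i=x,\tau)$. The symbols $\mathbb E_\theta$ and $\mathbb P_\theta$ refer to the sampling distribution, and $\mathbb E$ to the Bayesian model.

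## 2 Prior conditions

The first condition makes the rule monotone in the data.

**Condition 1.** The variable $\log\lambda_i$ has a log-concave density.

The next two depend on a number $\nu>0$. They bound from below the weight of the tail of $\pi$ and the weight of $h$ near zero.

**Condition 2.** The function $\lambda\mapsto\lambda^{1+\nu}\pi(\lambda)$ is nondecreasing on $(0,\infty)$.

**Condition 3.** The function $\tau\mapsto\tau^{1-\nu}h(\tau)$ is nonincreasing on $(0,\infty)$.

Under Condition 1, Condition 2 says that the tail index of $\pi$ is at most $\nu$. Both hold for half-Student local scales with $\nu$ degrees of freedom, for beta prime local variances with second parameter $\nu/2$, and for the Student $t_\nu$ prior on $\theta_i$. Both hold with $\nu=1$ for the horseshoe and the horseshoe+.

Condition 3 holds when $\tau^\nu$ is uniform on $(0,1)$. If $\nu\ge1$, it holds for every nonincreasing $h$, including the half-Cauchy density with or without truncation from above. In Conditions 1–3 the densities may depend on $n$.

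The last condition is used only for the lower bound and for power.

**Condition 4.** The densities $\pi$ and $h$ do not depend on $n$, the function $\lambda^{1+\nu}\pi(\lambda)$ is bounded, and $h(\tau)\asymp\tau^{a-1}$ as $\tau\to0$ for some $a>0$.

The horseshoe with a half-Cauchy hyperprior satisfies all four conditions with $\nu=1$.

## 3 Control of the false discoveries

We begin with a bound on the noise fitted at the null coordinates.

**Theorem 3.1.** *Assume Conditions 2 and 3. For every $n\ge1$ and $\theta\in\mathbb R^n$,*
$$\mathbb E_\theta\sum_{i\notin S_0}\hat\theta_i^2\le\nu(p+1).$$

The right side does not depend on the number of null coordinates. For the horseshoe it equals $p+1$. Wakayama (2026) showed that, for the half-Cauchy hyperprior and sufficiently strong sparse signals, the left side is asymptotically of order $p$.

Theorem 3.1 does not by itself bound the FDR, since most of the $p$ signals may be too weak to be rejected. The main result deals with this.

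**Theorem 3.2.** *Assume Conditions 1–3 with $0<\nu<2$. For every $\alpha\in(0,1)$, every $n\ge1$ and every $\theta\in\mathbb R^n$ with $p<n$, the rule (1) satisfies*
$$FDR_n(\theta)\le\frac{C\nu}{\alpha^2(2-\nu)^3\log\{en/(p+1)\}},\qquad C=1440 .$$

When $p=n$ the FDR is zero. The logarithm is at least one, so the following is immediate.

**Corollary 3.3.** *Let $q\in(0,1)$ and $\nu=q/750$. Let the $\lambda_i$ be half-Student with $\nu$ degrees of freedom, and let $\tau^\nu$ be uniform on $(0,1)$. Then the rule (1) with $\alpha=1/2$ satisfies $FDR_n(\theta)\le q$ for all $n\ge1$ and all $\theta\in\mathbb R^n$.*

The constant $C$ has not been optimized and is too large for practical calibration. The dependence on $\nu$ and on the sparsity is nevertheless the right one. For $\omega\in(0,1)$, let $c>0$ solve $\Psi_\nu(c)=1/\omega$, where
$$\Psi_\nu(c)=\sum_{k\ge1}\frac{\nu}{2k-\nu}\,\frac{c^{2k}}{(2k)!}=\nu\int_0^1\frac{\cosh(cu)-1}{u^{1+\nu}}\,du,$$
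and set
$$q_\nu(\omega)=\frac{1-\omega}{1-\omega+\omega\cosh c}.$$

**Theorem 3.4.** *Assume Conditions 1, 2 and 4 with $0<\nu<2$. For all fixed $\alpha,\omega\in(0,1)$,*
$$\liminf_{n\to\infty}\ \sup_{\theta:\ p=\lfloor\omega n\rfloor}FDR_n(\theta)\ge q_\nu(\omega).$$

Since $\Psi_\nu(c)\sim\nu\cosh(c)/c$ as $c\to\infty$, we have $q_\nu(\omega)\sim\nu/\log(1/\omega)$ as $\omega\to0$. For $\nu\le1$ and $\alpha\ge1/2$, this matches Theorem 3.2 up to an absolute constant. Moreover $q_\nu(\omega)\to1-\omega$ as $\nu\uparrow2$, so the factor in Theorem 3.2 has to diverge at $\nu=2$.

The lower bound does not involve $\alpha$. For $\nu=1$ and $\omega=0.17$ one finds $c<3.01$, so $q_1(0.17)>0.32$. Thus even with $\alpha=0.999$, the worst-case FDR of the horseshoe exceeds $0.32$ for large $n$.

## 4 Adaptive results

The FDR control above does not cost power at the detection boundary. The next bound holds for every data set.

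**Theorem 4.1.** *Assume Conditions 1, 2 and 4 with $0<\nu<2$. There is a constant $C_1$, depending only on $\pi$, $h$ and $\alpha$, such that for all $n\ge1$, $X\in\mathbb R^n$ and $t\ge1$,*
$$\#\{i:\ |X_i|\ge t,\ \xi_i=0\}\le C_1\,n\,t^{1+\nu}\phi(t).$$

**Corollary 4.2.** *Assume Conditions 1–4 with $0<\nu<2$, and fix $\alpha\in(0,1)$ and $v\in\mathbb R$. Let $1\le p_n=o(n)$. Let $\Theta_n$ be the set of vectors with exactly $p_n$ nonzero entries, each at least $\sqrt{2\log(n/p_n)}+v$ in absolute value. Then*
$$\sup_{\theta\in\Theta_n}\{FDR_n(\theta)+FNR_n(\theta)\}\le1-\Phi(v)+o(1).$$

When $p_n\to\infty$, the minimax risk over $\Theta_n$ is $1-\Phi(v)+o(1)$ (Abraham et al., 2024, Theorem 1). The rule of Corollary 3.3 is therefore sharply minimax in the limit, while controlling the FDR at level $q$ for all $n$ and $\theta$.

## 5 Proofs

### 5.1 The conditional prior of one coordinate

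Consider one observation with $\theta\mid\sigma\sim\mathcal N(0,\sigma^2)$, and let $\kappa=\sigma^2/(1+\sigma^2)$. Define
$$m(x)=\mathbb E(\kappa\mid x),\qquad s(x)=\mathbb E\big[\kappa\{(1-\kappa)x^2-1\}\mid x\big].$$
Both functions are even, and $|s(x)|\le1+x^2$. The function $s$ is the score for a rescaling of the prior, because
$$\sigma\partial_\sigma\phi_{1+\sigma^2}(x)=\kappa\{(1-\kappa)x^2-1\}\,\phi_{1+\sigma^2}(x).\tag{2}$$
Since $m'(x)=x\operatorname{Var}(\kappa\mid x)$, the function $m$ is nondecreasing in $|x|$, and
$$s\phi=-(xm\phi)'-x^2m^2\phi,\qquad\text{so that}\qquad\int s\phi=-\int x^2m^2\phi.\tag{3}$$
The last identity is a form of the mismatched estimation formula of Verdú (2010). For $\nu<2$, set
$$b=\frac{3\nu}{2-\nu},\qquad B=\frac{18\nu}{(2-\nu)^3}\ge2\nu .$$

**Lemma 5.1.** *Suppose the density of $\sigma$ satisfies Condition 2. Then $s\le\nu$. If $\nu<2$, then also $s\le bm$, and for all $t>0$ and integers $k\ge1$,*
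$$b\int_{-t}^tx^{2k}m\phi\le\frac{Bt^{2k}}{2k+1}\Big(\int x^2m^2\phi+\frac{t\phi(t)}2\Big).\tag{4}$$

The proof is in Appendix B.

In the hierarchical model, condition on $X_{-i}=(X_j)_{j\ne i}$. Then $\sigma_i$ is the product of $\lambda_i$ and an independent variable. Condition 2 is preserved by rescaling and by mixing, so Lemma 5.1 applies to this conditional law. We write $m^{(i)}$ and $s^{(i)}$ for the resulting functions. They depend only on $X_{-i}$, through a symmetric rule that is the same for all $i$, and $m^{(i)}(X_i)=\mathbb E(\kappa_i\mid X)$.

**Lemma 5.2.** *Assume Condition 1. Then $m_\tau(x)$ is nondecreasing in $\tau$, and $f_{\tau'}(x)/f_\tau(x)$ is nondecreasing in $|x|$ for $\tau'>\tau$. Moreover, $\mathbb E(\kappa_i\mid X)$ is nondecreasing in every $|X_j|$, and $\xi_j\ge\xi_i$ whenever $|X_j|\ge|X_i|$.*

*Proof.* A log-concave location family has monotone likelihood ratio. Hence the prior of $\sigma_i$ given $\tau$ increases with $\tau$ in the likelihood ratio order, and so does its posterior. This proves the first claim. The second follows from $(\log f_\tau)'(x)=x\{m_\tau(x)-1\}$. It implies that the posterior of $\tau$ increases stochastically with each $|X_j|$. The remaining claims follow from $\mathbb E(\kappa_i\mid X)=\mathbb E\{m_\tau(X_i)\mid X\}$. ∎

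### 5.2 Proof of Theorem 3.1

Fix the data, and let $D(u)$ be the prior expectation of $\prod_i\phi_{1+u^2\sigma_i^2}(X_i)$. For $u\le1$, Condition 3 shows that the density of $u\tau$ is at most $u^{-\nu}h$. Hence $u^\nu D(u)\le D(1)$, and so $D'(1)\ge-\nu D(1)$. By (2), this reads
$$\sum_{i=1}^ns^{(i)}(X_i)\ge-\nu\qquad\text{for every }X\in\mathbb R^n .$$
For $i\notin S_0$, the variable $X_i$ is standard normal and independent of $s^{(i)}$. Then (3) gives $\mathbb E_\theta s^{(i)}(X_i)=-\mathbb E_\theta\hat\theta_i^2$. Therefore
$$\mathbb E_\theta\sum_{i\notin S_0}\hat\theta_i^2\le\nu+\sum_{i\in S_0}\mathbb E_\theta s^{(i)}(X_i).\tag{5}$$
Each term of the last sum is at most $\nu$ by Lemma 5.1. ∎

### 5.3 Proof of Theorem 3.2

By symmetry we may assume $\theta_1=0$. Write $m=m^{(1)}$, and set
$$J=\mathbb E_\theta\hat\theta_1^2=\mathbb E_\theta\int x^2m^2\phi,\qquad T=\inf\{x\ge0:m(x)>\alpha\}.$$
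The threshold $T\in[0,\infty]$ is a nonincreasing function of $|X_2|,\dots,|X_n|$. Put $r_i(x)=e^{-\theta_i^2/2}\cosh(\theta_ix)$ and
$$M(t)=\sum_{i\in S_0}\mathbb P_\theta(|X_i|>t)=\sum_{i\in S_0}\int_{|x|>t}r_i\phi .$$
Each $r_i$ increases with $|x|$. Hence $M/Q$ is nondecreasing, and $\sum_{i\in S_0}r_i(t)\le M(t)/Q(t)$.

#### 5.3.1 Reduction to the threshold

We start with a leave-one-out argument, as in Ferreira and Zwinderman (2006). Let $N(t)=\#\{j\ge2:|X_j|>t\}$ and $\mu(t)=\mathbb E_\theta N(t)=(n_0-1)Q(t)+M(t)$.

Suppose that $|X_1|>T$ and $|X_j|>T$. Lower $|X_1|$ to a value between $T$ and $|X_1|\wedge|X_j|$. Then $H_{0,1}$ is still rejected, and so is $H_{0,j}$ by Lemma 5.2. Restoring $|X_1|$ preserves the rejection of $H_{0,j}$. Thus there are at least $1+N(T)$ rejections on $\{|X_1|>T\}$. Integrating over $X_1$ gives
$$FDR_n(\theta)\le\mathbb E_\theta\frac{n_0Q(T)}{1+N(T)}\le\mathbb E_\theta\{F(T)\Gamma\},$$
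where
$$F(t)=\frac{n_0Q(t)}{1+\mu(t)},\qquad\Gamma=\sup_{t\ge0}\frac{1+\mu(t)}{1+N(t)}.$$

The function $F$ is nonincreasing, with $F(0)=n_0/n$. So $F(T)$ is a nondecreasing function of the independent variables $|X_2|,\dots,|X_n|$, while $\Gamma$ is a nonincreasing one. Such functions are negatively correlated (Harris's inequality; see Esary et al., 1967). With Lemma A.1 we obtain
$$FDR_n(\theta)\le4\,\mathbb E_\theta F(T).\tag{6}$$

#### 5.3.2 Contribution of the signals

Let $i\in S_0$. We have $\int s^{(i)}\phi\le0$ by (3), and $r_i\ge r_i(0)$. Lemma 5.1 therefore gives
$$\mathbb E_\theta s^{(i)}(X_i)=\mathbb E_\theta\int s^{(i)}r_i\phi\le\mathbb E_\theta\int(\nu\wedge bm^{(i)})\{r_i-r_i(0)\}\phi .$$
Up to order, $X_{-1}$ is obtained from $X_{-i}$ by replacing $X_1$ with $X_i$, and $|X_i|$ is stochastically larger than $|X_1|$. By Lemma 5.2, we may replace $m^{(i)}$ by $m$ on the right.

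Fix $t>0$. The region $|x|>t$ contributes at most $\nu\,\mathbb P_\theta(|X_i|>t)$. On $|x|\le t$, expand $r_i-r_i(0)$ in powers of $x^2$ and apply (4) to each term. This region contributes at most
$$B\Big(J+\frac{t\phi(t)}2\Big)e^{-\theta_i^2/2}\,\frac{\sinh(\theta_it)}{\theta_it}.$$
For every $K>0$ and $z\neq0$ we have $\sinh(z)/z\le\cosh(z)/K+e^K$, as one sees by considering $|z|\ge K$ and $|z|<K$ separately. Summing over $i\in S_0$ in (5) yields
$$n_0J\le\nu\{1+M(t)\}+B\Big\{\frac{M(t)}{KQ(t)}+pe^K\Big\}\Big(J+\frac{t\phi(t)}2\Big).\tag{7}$$

#### 5.3.3 Conclusion

Let $L=\log\{en/(p+1)\}\ge1$. We must prove that $FDR_n(\theta)\le80B/(\alpha^2L)$, so we may assume $B\le L/40$. Define
$$K=\log\frac{n_0}{4B(p+1)}.$$
If $K\le1$, then $F\le n_0/n\le4eB(p+1)/n\le4eB/L$, and (6) suffices. Assume from now on that $K>1$. Since $n/(p+1)\le1+4Be^K$, we have $L\le1+K+4B\le2K+L/10$. Thus
$$1/K\le20/(9L).\tag{8}$$

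Put $q=4B/K$. Then $n_0>q(p+1)$, so by continuity there is $t>0$ such that
$$n_0Q(t)=qw,\qquad\text{where }w=1+M(t)\in[1,p+1].$$
With these choices, each of the two terms $M(t)/\{KQ(t)\}$ and $pe^K$ in (7) is at most $n_0/(4B)$. Using $2t\phi(t)\le(1+t^2)Q(t)$ and $2\nu\le B$, we get
$$n_0J\le2\nu w+\frac{n_0t\phi(t)}2\le Bw\Big(1+\frac{1+t^2}K\Big).$$
Let $\ell=\log(en/w)\ge L$. We have $e^{-t^2/2}\ge Q(t)=w/\{Ke^K(p+1)\}$ and $\log K\le K-1$. Hence $1+t^2\le4K+2\ell$, and
$$n_0J\le Bw(5+2\ell/K).\tag{9}$$

The function $\psi(u)=u\log(e/u)$ is concave and increasing on $[0,1]$, with $\psi(0)=0$. If $T\ge t$, then $F(T)\le q$. If $T<t$, then $1+\mu(T)\ge w$, so
$$F(T)\le\frac{n_0}n\Big(1\wedge\frac{Q(T)}{w/n}\Big)\le\frac{n_0}n\,\frac{\psi(Q(T))}{\psi(w/n)}=\frac{n_0\psi(Q(T))}{w\ell}.$$
Since $m>\alpha$ on $|x|>T$, Lemma A.2 gives $J\ge\alpha^2\mathbb E_\theta\psi(Q(T))$. Combining this with (9) and (8),
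$$\mathbb E_\theta F(T)\le\frac{4B}K+\frac B{\alpha^2}\Big(\frac5L+\frac2K\Big)\le\frac{20B}{\alpha^2L}.$$
The theorem follows from (6). ∎

### 5.4 Proof of Theorem 3.4

#### 5.4.1 The score for small $\tau$

Let $s_\tau=\tau\partial_\tau\log f_\tau$. By (2), this is the function $s$ associated with the prior at fixed $\tau$. Define
$$U_k=\int_0^\infty x^{2k}m_\tau\phi,\qquad V_k=\int_0^\infty x^{2k}m_\tau^2\phi,\qquad W_k=\int_0^\infty x^{2k}s_\tau\phi .$$
By (3), $W_k=2kU_k-V_{k+1}$ for $k\ge0$.

For small $\tau$, let $T=T(\tau)>0$ solve $m_\tau(T)=\alpha$. This is a continuous nonincreasing function of $\tau$. Let $G$ be the function of Lemma A.3 and $\gamma=\alpha/(1-\alpha)$. As $\tau\to0$, that lemma gives $T\to\infty$ and $\tau^\nu G(T)/\phi(T)\to\gamma$.

At $x=T+u/T$, we have $m_\tau(x)\to\gamma e^u/(1+\gamma e^u)$ and $\phi(x)/\phi(T)\to e^{-u}$. Hence, for fixed $k\ge1$,
$$V_k\sim T^{2k-1}\phi(T)\int_{\mathbb R}\Big(\frac{\gamma e^u}{1+\gamma e^u}\Big)^2e^{-u}du=\gamma T^{2k-1}\phi(T).$$
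To justify the passage to the limit, use $m_\tau\le1$ for $x\ge T$, and $m_\tau(x)\lesssim\phi(T)/\phi(x)$ for $T/2\le x\le T$. On $[0,T/2]$ we have $m_\tau(x)\lesssim T^{1+\nu}\phi(T)/\phi(x)$, so this interval is negligible.

For each $\delta\in(0,1)$, we have $m_\tau\phi\sim\tau^\nu G$ uniformly on $[0,(1-\delta)T]$. Integrating, and then letting $\delta\to0$, gives
$$U_k\ge(1+o(1))\frac{\gamma T^{2k+1}\phi(T)}{2k-\nu}.$$
Consequently,
$$W_0=-V_1,\qquad W_k\ge\Big(\frac\nu{2k-\nu}+o(1)\Big)T^{2k}V_1\quad\text{for each fixed }k\ge1.\tag{10}$$
By Lemma 5.2, $s_\tau$ is nondecreasing on $[0,\infty)$. For small $\tau$ we have $W_0<0<W_1$, so $s_\tau$ changes sign at some $x_0>0$. It follows that $W_k\ge x_0^{2k-2}W_1>0$ for all $k\ge1$ simultaneously.

#### 5.4.2 Many weak signals

Let $\lfloor\omega n\rfloor$ coordinates of $\theta$ equal $\vartheta>0$, and let the others vanish. By the uniform law of large numbers, the normalized log-likelihood converges in probability, uniformly on compact subsets of $[0,\infty)$, to
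$$\mathcal L(\tau)=\int\log f_\tau(x)\,\{(1-\omega)\phi(x)+\omega\phi(x-\vartheta)\}\,dx .$$
For small $\tau$ and every integer $K\ge1$,
$$\frac{\tau\mathcal L'(\tau)}2\ge-V_1+\omega e^{-\vartheta^2/2}\sum_{k=1}^K\frac{\vartheta^{2k}}{(2k)!}W_k .$$

Fix $c'>c$. Choose $K$ so that the $K$th partial sum of $\Psi_\nu(c')$ exceeds $1/\omega$. For small $\vartheta$, choose $\tau_\vartheta$ with $T(\tau_\vartheta)=c'/\vartheta$. By (10), if $\vartheta$ is small enough, then $\mathcal L'>0$ on $(0,\tau_\vartheta]$. By continuity this remains true slightly beyond $\tau_\vartheta$, where $h$ is positive. Hence the posterior mass of $(0,\tau_\vartheta]$ tends to zero in probability as $n\to\infty$.

By Lemma 5.2, the rule rejects the observations with $|X_i|$ above a data-dependent threshold. The previous paragraph shows that, with probability tending to one, this threshold is at most $t_\vartheta=c'/\vartheta+1$.

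Let $Q_\vartheta(t)=\Phi(\vartheta-t)+\Phi(-\vartheta-t)$. The ratio $Q_\vartheta/Q$ is nondecreasing, so the Glivenko–Cantelli theorem gives
$$\liminf_{n\to\infty}FDR_n(\theta)\ge\frac{1-\omega}{1-\omega+\omega\,Q_\vartheta(t_\vartheta)/Q(t_\vartheta)}.$$
As $\vartheta\to0$, we have $Q_\vartheta(t_\vartheta)/Q(t_\vartheta)\to\cosh c'$. Letting $c'\downarrow c$ completes the proof. ∎

### 5.5 Proof of Theorem 4.1 and Corollary 4.2

It suffices to treat large $t$, since bounded $t$ can be absorbed into $C_1$. Let $\tau_t=\{\phi(t)/G(t)\}^{1/\nu}$. By Lemma A.3, as $t\to\infty$ and uniformly for bounded $z>0$,
$$\frac{f_{z\tau_t}(t)}{\phi(t)}\to1+z^\nu,\qquad m_{z\tau_t}(t)\to\frac{z^\nu}{1+z^\nu}.$$
Fix $A$ with $A^\nu/(1+A^\nu)>(1+\alpha)/2$. Let $A'>A$ be a constant to be chosen, and put $\rho=(1+A'^\nu)/\{2(1+A^\nu)\}$.

Take $\tau\le A\tau_t$ and $\tau'\in[A'\tau_t,2A'\tau_t]$. For large $t$, Lemmas 5.2 and A.3 give
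$$\frac{f_{\tau'}(x)}{f_\tau(x)}\ge\rho\quad\text{for }|x|\ge t,\qquad\frac{f_{\tau'}(x)}{f_\tau(x)}\ge\frac{f_{\tau'}(0)}{\phi(0)}\ge e^{-C'\tau_t^\nu}\quad\text{for all }x,$$
where $C'$ depends only on $A'$ and $\pi$.

Let $k=\#\{i:|X_i|\ge t\}$. If $k\le C'n\tau_t^\nu$, the claim holds because $\tau_t^\nu\asymp t^{1+\nu}\phi(t)$. Otherwise, provided $\rho\ge e$, the likelihood ratio of $\tau'$ to $\tau$ is at least $(\rho/e)^k\ge\rho/e$. By Condition 4, for large $t$ the prior odds of $[A'\tau_t,2A'\tau_t]$ against $(0,A\tau_t]$ are at least a positive constant that does not depend on $A'$.

We can therefore choose $A'$ so that $(0,A\tau_t]$ has posterior mass at most $(1-\alpha)/4$. Every $i$ with $|X_i|\ge t$ then satisfies
$$\mathbb E(\kappa_i\mid X)\ge\frac{1+\alpha}2-\frac{1-\alpha}4>\alpha,$$
and is rejected. This proves Theorem 4.1.

For the corollary, take $t=\sqrt{2\log(n/p_n)}+\delta$ with $\delta>0$. Uniformly on $\Theta_n$,
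$$FNR_n(\theta)\le\Phi(\delta-v)+C_1(n/p_n)t^{1+\nu}\phi(t)=\Phi(\delta-v)+o(1).$$
The FDR tends to zero uniformly by Theorem 3.2. Let $\delta\to0$. ∎

## 6 Discussion

Under Conditions 1–3, the multiplicity correction made by the hyperprior is valid in the frequentist sense for every $n$ and every mean vector. The level is governed by the tail index. The shrinkage factor is not a calibrated inclusion probability, since Theorem 3.4 shows that no fixed cut-off makes the worst-case FDR of the horseshoe small.

The main shortcoming is the constant in Theorem 3.2. For the horseshoe, the bound has the right order but is below one only for astronomically large $n/p$. Finding the best constant would turn Corollary 3.3 into a practical prescription.

The proof also uses independent errors with known variance, and it uses the posterior average over $\tau$ in an essential way. We have not treated the marginal maximum likelihood version of the rule.

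## Appendix A Technical lemmas

The first lemma is a ratio bound of the type studied by Wellner (1978).

**Lemma A.1.** *The variable $\Gamma$ of Section 5.3.1 satisfies $\mathbb E_\theta\Gamma\le4$.*

*Proof.* Let $z\ge3$. If $\Gamma>z$, there are $t\ge0$ and $k\ge1$ with $N(t)=k-1$ and $\mu(t)>zk-1$. Then $N(t_k)\le k-1$, where $t_k>t$ is the deterministic solution of $\mu(t_k)=zk-1$. By independence,
$$\mathbb P_\theta\{N(t_k)\le k-1\}\le2^{k-1}\mathbb E_\theta2^{-N(t_k)}\le2^{k-1}e^{-\mu(t_k)/2}=\tfrac{\sqrt e}2(2e^{-z/2})^k .$$
Summing over $k$ and integrating over $z\ge3$ gives $\mathbb E_\theta\Gamma\le3-\sqrt e\,\log(1-2e^{-3/2})<4$. ∎

**Lemma A.2.** *For $t\ge0$, $\int_{|x|>t}x^2\phi\ge Q(t)\log\{e/Q(t)\}$.*

*Proof.* The difference between the two sides is $\int_{|x|>t}\chi(|x|)\phi(x)\,dx$, where $\chi(x)=x^2+\log Q(x)$. This integral vanishes at $t=0$. The function $e^{x^2/2}Q(x)$ is a Laplace transform, hence log-convex, so $\chi$ is convex. Since $\chi(0)=0$, it changes sign at most once on $(0,\infty)$, from negative to positive. Its tail integrals are therefore nonnegative. ∎

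**Lemma A.3.** *Assume Conditions 2 and 4 with $\nu<2$. There are even continuous functions $G>0$ and $\tilde G\ge0$, with $G(x)\sim\tilde G(x)\sim c_0x^{-1-\nu}$ as $x\to\infty$ for some $c_0>0$, such that, uniformly in $x$ as $\tau\to0$,*
$$f_\tau=(1+o(1))(\phi+\tau^\nu\tilde G),\qquad m_\tau f_\tau=(1+o(1))\,\tau^\nu G .$$
*Moreover $f_\tau(0)/\phi(0)=1-O(\tau^\nu)$.*

*Proof.* Put $y=x^2/2$ and $a_k=\mathbb E\{\kappa^k(1-\kappa)^{1/2}\}$, where the expectation is under the prior given $\tau$. Since $\phi_{1+\sigma^2}(x)=(1-\kappa)^{1/2}e^{\kappa y}\phi(x)$,
$$\frac{f_\tau}\phi=\sum_{k\ge0}a_k\frac{y^k}{k!},\qquad\frac{m_\tau f_\tau}\phi=\sum_{k\ge0}a_{k+1}\frac{y^k}{k!}.\tag{11}$$
The density of $\sigma$ is $\tau^\nu\sigma^{-1-\nu}\beta(\sigma/\tau)$, where $\beta(\lambda)=\lambda^{1+\nu}\pi(\lambda)$ increases to a finite limit $\beta_\infty$. Hence $1-a_0\le\mathbb E\kappa=O(\tau^\nu)$.

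For $k\ge1$, let
$$a_k^*=\beta_\infty\int_0^\infty\kappa^k(1-\kappa)^{1/2}\sigma^{-1-\nu}d\sigma=\frac{\beta_\infty}2\int_0^1\kappa^{k-1-\nu/2}(1-\kappa)^{(\nu-1)/2}d\kappa .$$
The ratio $a_k/(\tau^\nu a_k^*)$ is the mean of $\beta(\sigma/\tau)/\beta_\infty$ under a law that increases stochastically with $k$. It therefore lies between its value at $k=1$ and one. That value tends to one by monotone convergence, so $a_k\sim\tau^\nu a_k^*$ uniformly in $k\ge1$.

The two expansions follow, with $G=\phi\sum_{k\ge0}a_{k+1}^*y^k/k!$ and $\tilde G=\phi\sum_{k\ge1}a_k^*y^k/k!$. Finally,
$$\frac G\phi=\frac{\beta_\infty}2\int_0^1e^{\kappa y}\kappa^{-\nu/2}(1-\kappa)^{(\nu-1)/2}d\kappa$$
is asymptotic to a positive multiple of $e^yy^{-(1+\nu)/2}$. The same holds, with the same multiple, for its primitive $\tilde G/\phi$ in $y$. ∎

## Appendix B Proof of Lemma 5.1

Let $y=x^2/2$ and $a_k=\mathbb E\{\kappa^k(1-\kappa)^{1/2}\}$, and let $\Lambda$ be the ratio of the marginal density to $\phi$. As in (11),
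$$\Lambda=\sum_{k\ge0}a_k\frac{y^k}{k!},\qquad m\Lambda=\sum_{k\ge0}a_{k+1}\frac{y^k}{k!},\qquad s\Lambda=\sum_{k\ge0}\{2ka_k-(2k+1)a_{k+1}\}\frac{y^k}{k!}.$$
For $u\ge1$, Condition 2 shows that the density of $u\sigma$ is at most $u^\nu$ times that of $\sigma$. Integrate $\kappa^k(1-\kappa)^{1/2}$ against both densities and differentiate at $u=1$. Since $\sigma\partial_\sigma\kappa=2\kappa(1-\kappa)$, this gives
$$2ka_k-(2k+1)a_{k+1}\le\nu a_k,\qquad k\ge0.\tag{12}$$
So $(\nu-s)\Lambda$ has nonnegative coefficients. It is therefore nonnegative, which proves $s\le\nu$, and it is nondecreasing in $x\ge0$. We have $\Lambda'=xm\Lambda$, and $s\ge-m$ by definition. It follows that
$$s'\le(\nu-s)xm\le(\nu+m)xm,\qquad x\ge0.\tag{13}$$

Now let $\nu<2$. For $k\ge1$, (12) gives
$$\nu a_k\le\nu\,\frac{2k+1}{2k-\nu}\,a_{k+1}\le b\,a_{k+1}.$$
The constant coefficient of $s\Lambda$ is $-a_1\le0$. Comparing coefficients therefore yields $s\le bm$.

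To prove (4), fix $t>0$ and put
$$I_k=\int_0^tx^{2k}m\phi,\qquad H=t\,m(t)\phi(t)+\int_0^tx^2m^2\phi .$$
By (3), $\int_0^ts\phi=-H$. Multiplying the first identity in (3) by $x^{2k}$ and integrating by parts gives
$$2kI_k-\int_0^tx^{2k}s\phi=t^{2k+1}m(t)\phi(t)+\int_0^tx^{2k+2}m^2\phi\le t^{2k}H.\tag{14}$$
Since $s\le bm$, we obtain $(2k-b)I_k\le t^{2k}H$.

This is not enough when $2k\le b$, so we treat $k=1$ more carefully. Using $(x^2-1)\phi=-(x\phi)'$, then (13) and $s\ge-m$,
$$\int_0^t(x^2-1)s\phi=-t\,s(t)\phi(t)+\int_0^txs'\phi\le\nu I_1+H .$$
Adding $\int_0^ts\phi=-H$ gives $\int_0^tx^2s\phi\le\nu I_1$. By (14), $(2-\nu)I_1\le t^2H$. Since $I_k\le t^{2k-2}I_1$, we conclude that $(2-\nu)I_k\le t^{2k}H$ for every $k\ge1$.

Average the two bounds on $I_k$, giving the first the weight $\delta=(2-\nu)/(3-\nu+b)$ and the second the weight $1-\delta$. The result is $\delta(2k+1)I_k\le t^{2k}H$, and
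$$\frac b\delta=\frac{3\nu(6-2\nu+\nu^2)}{(2-\nu)^3}\le B .$$
Finally, $m(t)\le m(t)^2+1/4$ and $t\phi(t)m(t)^2\le\int_t^\infty x^2m^2\phi$. Hence $2H\le\int x^2m^2\phi+t\phi(t)/2$, which proves (4). ∎
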